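# Approximating Time–Demand Pareto Fronts over Arbitrary Horizons: Linear Growth Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner selects items and processes them one after another, trading the time spent against the demand fulfilled. The processing time of an item depends only on the item and on when it starts. Dabia, Talbi, Van Woensel and De Kok proposed two conditions for such problems: the FIFO property and the growth bound $c(\alpha t)\le\alpha c(t)$. We show that these conditions give a polynomial time approximation scheme for the time–demand Pareto front, with no restriction on the planning horizon. The scheme extends to any fixed number of nonnegative, additive, time-independent objectives. The growth bound is sharp: if $\alpha$ is replaced on its right-hand side by $\alpha^\theta$, for any $\theta>1$, then no scheme exists unless P = NP. Under the original bound, a scheme that is exact in either time or demand would also imply P = NP. Assuming Gap-ETH, the exponent of our time–demand scheme is optimal up to a polylogarithmic factor.

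*Key words:* Multi-objective optimization; Time-dependent processing times; Approximation schemes; Hardness of approximation

## 1. Introduction

When there is more work than time, a planner must decide which jobs to accept and in what order to do them. These decisions interact if processing times change with the clock, since each accepted job alters the duration of the jobs after it. The planner would like to know how much demand can be fulfilled for every amount of time spent.

Dabia et al. (2011) formulate a generic model of items with time-dependent costs, and they test a trimmed dynamic program on a trade-off between time and demand. Their analysis uses the FIFO property and a less common condition: starting an item at time $\alpha t$ instead of $t$ multiplies its processing time by at most $\alpha$. This condition serves to control their rounding errors. We ask whether it also marks a boundary in the problem itself. *How fast may processing times grow before the time–demand front stops being approximable?*

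Two features make the question difficult. First, two partial schedules with similar objective values may have used different items, so one cannot stand in for the other. Second, the horizon can be exponentially long. Already $n$ items with processing time $c(t)=t$ multiply the clock by $2^n$. Guessing even one bit for each interval of a geometric time grid then takes exponential time.

This paper makes three contributions, all for one processor and for processing times that do not depend on the preceding item.

- Under FIFO and the linear growth bound, the front has a polynomial time approximation scheme (PTAS) for every horizon (Theorems 1 and 2). The error is relative to the duration, and the starting time may be chosen from a positive interval. A fixed number of further time-independent objectives is allowed.
- Under the same conditions, neither time nor demand can be treated exactly unless P = NP. Under Gap-ETH, the exponent of the time–demand scheme is nearly optimal (Theorem 3).
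- For every growth exponent above one, there is no PTAS unless P = NP (Theorem 4).

The scheme exploits the freedom to reject a small share of the demand. Suitable rejections create slack that grows as we move backwards from the end of the schedule. For a horizon ratio $R$ and fixed precisions, the shape of the remaining schedule can then be described with $O(\log\log R)$ bits.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 reformulates it in reversed logarithmic time. Section 5 develops the approximation, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature Review

Papadimitriou and Yannakakis (2000) reduce the approximation of Pareto fronts to budgeted problems on a geometric grid. Herzel et al. (2021) characterize when one objective can be kept exact, as it can for shortest paths and spanning trees. Our problem has a PTAS in which neither objective can be made exact, unless P = NP.

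The method of Dabia et al. (2011) trims the state space of a dynamic program (see Woeginger 2000). We do not use their Theorem 1, because it needs an additional hypothesis. The proof of their Lemma 1 appends an item to a retained partial schedule, which may already contain that item. For example, take time as the only objective, starting time 1, and two items with processing times $1$ and $2t$. Their recursion (7) keeps only the first item at stage one and ends with duration 5. The other order has duration 3. Theorem 3(a) below shows that no polynomial algorithm restores their guarantee for schedules of all items, unless P = NP.

Kawase et al. (2018) treat time-dependent sequencing as the ordering of function compositions. They solve the monotone linear case and prove inapproximability for functions with two pieces. When items may be rejected, discretizing time leads to weighted interval selection, for which Bar-Noy et al. (2001) obtain half of the optimal value. That problem has no PTAS unless P = NP (Spieksma 1999). Fomin and Lingas (2002) give a $(2+\epsilon)$-approximation for the number of sites visited in time-dependent orienteering, provided the ratio between travel times is bounded. We know of no earlier PTAS for our problem over arbitrary horizons.

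The closest schemes concern items whose size is fixed and whose value depends on their position. Faenza et al. (2023) give a polynomial $(1/2-\epsilon)$-approximation and a quasi-polynomial scheme for generalized incremental knapsack. Da Silva et al. (2026) give a PTAS for location-dependent knapsack under a continuity condition on the profits. In our problem the sizes themselves vary. This also happens in generalized assignment, which is APX-hard (Chekuri and Khanna 2005).

Several of our tools are known. Guessing a pattern of slots and filling it by linear programming follows Sviridenko and Wiese (2013) and Höhn et al. (2018). Our rounding is an iterative relaxation in the style of Beck and Fiala (1981) and Lau et al. (2011). For several objectives, we merge matchings following Grandoni et al. (2014) and cut alternating paths following Chekuri et al. (2011). Our encoding of formulas by intervals is of the kind used by Spieksma (1999). The main new step in the algorithm is Lemma 2, which uses the list scheduling rule of Graham (1966) to obtain polynomially many patterns.

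## 3. Definitions, Variables and Background

Let $H$ be a set of $n$ items. Item $j$, started at time $t\ge0$, takes time $c_j(t)\ge0$ and finishes at $g_j(t)=t+c_j(t)$. It has a rational demand $d_j\ge0$.

We write $|I|$ for the input size. At rational $t$, the value $c_j(t)$ is rational and computable in time polynomial in $|I|$ and the encoding length of $t$. Explicit piecewise linear functions are an example, and all our lower bounds use such functions.

**Definition 1 (Schedule).** A schedule is a possibly empty sequence $x=(j_1,\dots,j_p)$ of distinct items. For a starting time $t_0$, its completion time and duration are
$$C(x,t_0)=g_{j_p}\circ\dots\circ g_{j_1}(t_0),\qquad f(x,t_0)=C(x,t_0)-t_0 .$$

**Definition 2 (Stationary objective).** A stationary objective has the form $w(x)=\sum_{j\in x}w_j$ with rational $w_j\ge0$. It is either minimized or maximized. The demand is a maximized stationary objective.

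**Definition 3 ($(\rho,\epsilon)$-algorithm).** Given $t_0>0$ and a budget $B>0$, let $\mathrm{OPT}(B)$ be the largest demand of a schedule of duration at most $B$. A $(\rho,\epsilon)$-algorithm returns a schedule of duration at most $\rho B$ and demand at least $(1-\epsilon)\mathrm{OPT}(B)$.

The following are the conditions that Dabia et al. (2011) place on processing times.

**Assumption 1 (FIFO).** *Every $g_j$ is nondecreasing.*

**Assumption 2 (Linear growth).** *For all $j$, $t\ge0$ and $1\le\alpha\le2$, the inequality*
$$c_j(\alpha t)\le\alpha^\theta c_j(t)\tag{1}$$
*holds with $\theta=1$.*

By iteration, (1) says that $c_j(t)/t^\theta$ is nonincreasing for $t>0$. Processing times need not be monotone. In particular, they may include waiting for a release date.

**Table 1. Notation.**

| Variable | Description |
|---|---|
| $R=1+B/t_0$ | Horizon ratio |
| $\epsilon_1\in(0,1]$ | Precision for the duration |
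| $\epsilon_2\in(0,1/2]$ | Precision for the stationary objectives |
| $s_o,\ D_o$ | Size and due date of mode $o$ |
| $L$ | Largest due date |
| $u_v,\ Q_v,\ E_v$ | Scale, capacity and end of cell $v$ |

## 4. A Reversed-Time Formulation

Suppose that Assumptions 1 and 2 hold, and fix $t_0,B>0$. Put
$$\Delta=1+\frac{\epsilon_1B}{8(t_0+B)},\qquad K=\lceil\log_\Delta R\rceil,\qquad L=K+1 .$$
Since $R\ln R/(R-1)\le1+\ln R$, we have
$$L=O\big((1+\ln R)/\epsilon_1\big).\tag{2}$$

We represent the time $t=t_0\Delta^z$ by its *position* $z$. Item $j$ advances the position by
$$\sigma_j(z)=\log_\Delta\big(g_j(t)/t\big)\ge0 .$$
Assumption 1 makes $z+\sigma_j(z)$ nondecreasing, and Assumption 2 makes $\sigma_j$ nonincreasing. An item therefore has size at most $\sigma_j(r)$ whenever it starts at or after position $r$. Seen from the end of the schedule, this lower bound on the start becomes a due date.

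For each $r\in\{0,\dots,K\}$, we give item $j$ a *mode* $o$. It has due date $D_o=L-r$ and a rational size $s_o\ge0$ with
$$\sigma_j(r)-1/n\le s_o\le\sigma_j(r).$$
The modes can be computed in time polynomial in $|I|$ and $L$.

A *plan* is a sequence $o_1,\dots,o_p$ of modes of distinct items. It is *on time* if $s_{o_1}+\dots+s_{o_i}\le D_{o_i}$ for all $i$. It is *nearly on time* if these sums are at most $D_{o_i}+1$.

**Lemma 1.** *Under Assumptions 1 and 2, every schedule of duration at most $B$ has the same items as some on-time plan. Every nearly on-time plan, read backwards, is a schedule of duration at most $(1+\epsilon_1)B$.*

## 5. Approximation based on Templates

Lemma 1 allows an error of only one unit on an axis of length $L$. We obtain the additional room needed for rounding by rejecting items.

### 5.1. Setting up the Templates

Fix an integer $k\ge2$. Let $\kappa$ be the least positive integer with $2^{\kappa-1}\ge65k\kappa^2$, and put
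$$M=2^{\kappa-1},\qquad\gamma=\frac1{16\kappa^2},\qquad m=\lfloor\log_2(1+L)\rfloor+1 .$$
Then $\kappa=O(\log k)$ and $M=O(k\log^2k)$.

Consider a row of $mM$ *cells*, divided into *phases* $\ell=0,\dots,m-1$ of $M$ consecutive cells each. A cell $v$ of phase $\ell$ has scale $u_v=2^\ell$.

**Definition 4 (Template).** A template marks each cell $v$ as *single* or *shared* and gives it an integer $a_v\ge0$, such that
$$\prod_v(1+a_v)\le Z:=(16M)^{mM}(1+L)^k .\tag{3}$$
Cell $v$ has capacity $Q_v=a_vu_v/(8M)$ and end $E_v=Q_1+\dots+Q_v$.

**Definition 5 (Filling).** Mode $o$ is *admissible* for cell $v$ if
$$E_v+u_v/2\le D_o+1\tag{4}$$
and, in addition, $s_o\le Q_v$ when $v$ is single, or $s_o\le\gamma u_v$ when $v$ is shared. A *filling* assigns some of the items to cells, each in one admissible mode. Every single cell receives at most one item, and every shared cell $v$ receives total size at most $Q_v$.

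A single cell may be far longer than its scale, so one $a_v$ may need about $\log L$ bits. Enumerating these numbers independently would take quasi-polynomial time. The next lemma shows that the joint bound (3) is enough.

**Lemma 2.** *There are $(1+L)^{O(k\log^3k)}$ templates, and they can be listed in time of that order. The items of any on-time plan can be partitioned into $k$ classes such that, whichever class is deleted, the remaining items form a filling of some template.*

### 5.2. Worst Case Performance

Each template is filled by linear programming. The margin $u_v/2$ in (4) absorbs the rounding error.

**Lemma 3.** *Given a template, one can find a nearly on-time plan whose demand is at least that of every filling. The running time is polynomial in $|I|$, $L$ and $k$.*

The algorithm applies Lemma 3 to every template, takes the plan of largest demand, and reverses it.

**Theorem 1.** *Under Assumptions 1 and 2, there is a deterministic $(1+\epsilon_1,\epsilon_2)$-algorithm with running time*
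$$\left(\frac{2+\ln R}{\epsilon_1}\right)^{O(k\log^3k)}|I|^{O(1)},\qquad k=\lceil1/\epsilon_2\rceil .$$

Since $\ln R=O(|I|)$, this is polynomial in $|I|$ and $1/\epsilon_1$ for every fixed $\epsilon_2$. For several objectives, we replace Lemma 3 by the following lemma.

**Lemma 4.** *Fix $q$ and $\delta\in(0,1)$. Consider a template and $q$ stationary objectives with targets $T_1,\dots,T_q$. Suppose that some filling has value at least $T_r$ in each maximized objective $r$ and at most $T_r$ in each minimized one. Then one can find a nearly on-time plan with values at least $(1-\delta)T_r$ and at most $T_r$, respectively. The running time is polynomial in $|I|$, $L$ and $k$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $\epsilon_2$ and the number $q$ of stationary objectives. Let the starting time range over $[t_a,t_b]$, where $0<t_a\le t_b$ or $t_a=t_b=0$. In time polynomial in $|I|$ and $1/\epsilon_1$, one can compute a set of schedules with starting times in this range that has the following property. For every schedule $x$ and every $t\in[t_a,t_b]$, it contains a pair $(\tilde x,\tilde t)$ with*
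$$f(\tilde x,\tilde t)\le(1+\epsilon_1)f(x,t),$$
*with $w(\tilde x)\ge(1-\epsilon_2)w(x)$ for each maximized objective, and with $w(\tilde x)\le(1+\epsilon_2)w(x)$ for each minimized objective.*

## 6. Complexity Results

On piecewise linear instances, an approximate Pareto set yields a $(\rho,\epsilon)$-algorithm by inspection of its members. It is therefore enough to rule out such algorithms.

For a 3-CNF formula with $\nu$ clauses, the *$\omega$-gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\omega\nu$ clauses. For some $\omega>0$ it is NP-hard, even if every variable occurs at most five times (Feige 1998). *Gap-ETH* is the hypothesis that, for some $\omega,\omega'>0$, it cannot be solved in time $O(2^{\omega'\nu})$ (Dinur 2016, Manurangsi and Raghavendra 2017).

### 6.1. Impact of the Precisions

**Theorem 3.** *Consider piecewise linear instances that satisfy Assumptions 1 and 2.*

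*(a) Unless P = NP, there is no polynomial $(2^{n^\xi},0)$-algorithm for any fixed positive integer $\xi$, even when all items fit within the budget. Nor is there a fully polynomial approximation scheme for the time–demand front.*

*(b) For some $\epsilon>0$, there is no polynomial $(1,\epsilon)$-algorithm unless P = NP.*

*(c) Under Gap-ETH, there is a $\xi>0$ such that, for every sufficiently small $\epsilon>0$, no $(2,\epsilon)$-algorithm runs in time $O(|I|^{\xi/\epsilon})$.*

The exponent $O(\epsilon_2^{-1}\log^3\epsilon_2^{-1})$ in Theorem 1 matches part (c) up to the logarithmic factor.

### 6.2. Impact of the Growth Exponent

**Theorem 4.** *For every $\theta>1$ there is an $\epsilon>0$ such that, unless P = NP, no polynomial $(2^{\epsilon n},\epsilon)$-algorithm exists for piecewise linear instances satisfying Assumption 1 and inequality (1) with exponent $\theta$.*

For $\theta\le1$, inequality (1) implies Assumption 2. Hence, if P ≠ NP, the time–demand front of FIFO instances with growth exponent $\theta$ has a PTAS **if and only if $\theta\le1$**.

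## 7. Conclusions

Dabia et al. (2011) introduced the linear growth bound to analyze one algorithm. Among power-law bounds, it is the weakest under which the time–demand front of FIFO items has a PTAS, assuming P ≠ NP. Under this bound, the time needed to serve all items is hard to approximate even within an exponential factor. Giving up any fixed share of the demand allows an inverse-polynomial precision in time, whatever the horizon. Our scheme does not cover sequence-dependent travel times, individual deadlines, or time-dependent objectives other than the duration.

## Appendix. Proofs

**Proof of Lemma 1.** Let $(j_1,\dots,j_p)$ have duration at most $B$. Its positions are $z_0=0$ and $z_i=z_{i-1}+\sigma_{j_i}(z_{i-1})\le K$. Give $j_i$ the mode with $r_i=\lceil z_{i-1}\rceil$. Its size is at most $\sigma_{j_i}(r_i)\le z_i-z_{i-1}$. The sizes of $j_i,\dots,j_p$ therefore sum to at most $K-z_{i-1}\le L-r_i$. Thus the reversed sequence is on time.

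Conversely, let $(j_1,\dots,j_p)$ be the reverse of a nearly on-time plan, with mode indices $r_i$. Put $S_i=\sum_{i'\ge i}\sigma_{j_{i'}}(r_{i'})$. Lateness and the rounding of sizes each contribute at most one unit, so $S_i\le K+3-r_i$. Hence $\bar z_i:=K+3-S_i$ satisfies $\bar z_i\ge r_i\ge0$ for $i\le p$, and $\bar z_{p+1}=K+3$.

The actual positions satisfy $z_{i-1}\le\bar z_i$. This is clear for $i=1$, and the two monotonicity properties give the induction step
$$z_i\le\bar z_i+\sigma_{j_i}(\bar z_i)\le\bar z_i+\sigma_{j_i}(r_i)=\bar z_{i+1}.$$
The completion time is thus at most $t_0\Delta^{K+3}\le(t_0+B)\Delta^4$. Since $\Delta-1\le1/8$, we have $\Delta^4\le1+8(\Delta-1)$. The completion time is therefore at most $t_0+(1+\epsilon_1)B$. ∎

**Proof of Lemma 2.** *Counting.* The number of integer vectors satisfying (3) is at most
$$\sum_{a\ge0}\frac{Z^2}{\prod_v(1+a_v)^2}=Z^2(\pi^2/6)^{mM}.$$
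There are $2^{mM}$ markings, so there are at most $4^{mM}Z^2=(1+L)^{O(k\log^3k)}$ templates. Depth-first search lists them, because every partial vector with product at most $Z$ can be completed with zeros.

*The classes.* Number the items of the plan in order, and write $s_i$ and $D_i$ for their sizes and due dates. Their total size is at most $L$. Start $k$ counters at 1. For $i=1,2,\dots$, choose a smallest counter, call its current value $\mu_i$, and increase it by $s_i$. The items added to one counter form a class.

The sequence $\mu_i$ is nondecreasing and lies in $[1,1+L]$. Telescoping along each counter gives
$$\prod_i(1+s_i/\mu_i)\le(1+L)^k.\tag{5}$$
Delete any one class. Just before item $i$, the counter of that class is at least $\mu_i$. So items of total size at least $\mu_i-1$ are deleted before $i$. For every retained item $i$, this gives
$$\sum_{i'\le i,\ i'\text{ retained}}s_{i'}\le D_i+1-\mu_i.\tag{6}$$

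*The cells.* Put item $i$ in phase $\ell$ if $u\le\mu_i<2u$, where $u=2^\ell$. The phases are consecutive parts of the plan. Within one phase and one class, the items other than the last have total size less than $u$. Hence
$$\sum_{i\text{ in phase }\ell}\min(s_i,u)\le2ku.\tag{7}$$

Give a single cell to each retained item of size greater than $\gamma u$. These items split the other retained items of the phase into runs. Cut each run greedily into groups, closing a group as soon as its size exceeds $\gamma u$. Each group has size at most $2\gamma u$ and gets a shared cell. The cells follow the order of the plan.

By (7), there are at most $2k/\gamma$ single cells and closed groups together. Each run leaves at most one unclosed group. The phase therefore uses at most $4k/\gamma+1\le M$ cells, and we pad it with empty shared cells. If the contents of cell $v$ have total size $s$, we set $a_v=\lceil8Ms/u_v\rceil$. Then $s\le Q_v\le s+u_v/(8M)$.

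*Condition (3).* A shared cell has $1+a_v\le2+16\gamma M\le16M$. A single cell holding item $i$ has $u_v>\mu_i/2$, so $1+a_v\le16M(1+s_i/\mu_i)$. Now (5) gives (3).

*Condition (4).* Let item $i$ lie in cell $v$. Rounding the capacities adds at most $2^\ell/8$ in phase $\ell$, and so at most $u_v/4$ up to and including cell $v$. The items after $i$ in its own cell have total size at most $2\gamma u_v\le u_v/4$. By (6) and $\mu_i\ge u_v$,
$$E_v\le(D_i+1-u_v)+u_v/4+u_v/4 .$$
This is (4). The other requirements of a filling hold by construction. ∎

**Proof of Lemma 3.** Halve each phase repeatedly, down to individual cells. Call all the resulting sets of cells *blocks*, including the phase itself. Each cell lies in $\kappa$ blocks, and each initial segment of a phase is a disjoint union of at most $\kappa$ blocks.

Introduce a variable $y_{ov}\ge0$ for each admissible pair. Maximize the demand subject to
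$$\sum_{o\text{ mode of }j}\ \sum_v y_{ov}\le1\quad\text{for each item }j,\tag{8}$$
$$\sum_o y_{ov}\le1\quad\text{for each single cell }v,\tag{9}$$
$$\sum_{v\in A\text{ shared}}\ \sum_o s_oy_{ov}\le\sum_{v\in A\text{ shared}}Q_v\quad\text{for each block }A.\tag{10}$$
Every filling is feasible. Repeat the following steps.

1. Compute an optimal vertex of the program in the unfixed variables.
2. Fix every variable whose value is 0 or 1.
3. Discard every constraint (10) whose shared cells have at most $4\kappa$ unfixed variables in total.

The optimal value never decreases.

Suppose that a round fixes nothing and discards nothing. Let $n_1$ and $n_2$ count the unfixed variables of single and of shared cells. All of them are fractional. A tight constraint (8) or (9) that contains one of them contains at least two, because its residual right-hand side is an integer. There are thus at most $(n_1+n_2)/2$ such constraints (8) and at most $n_1/2$ such constraints (9). At most $\kappa n_2/(4\kappa)$ constraints (10) remain. The number of tight constraints on the unfixed variables is therefore at most
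$$n_1+3n_2/4.\tag{11}$$

A vertex needs $n_1+n_2$ linearly independent tight constraints. So $n_2=0$ and both counts are attained. Every unfixed variable then lies in one tight constraint (8) and one tight constraint (9). If $n_1>0$, these two families of rows have the same sum, which contradicts independence. Hence the procedure makes progress until all variables are fixed.

In the resulting assignment, a block of phase $\ell$ exceeds (10) by at most $4\kappa\gamma2^\ell$. Single cells respect their capacities. An initial segment of the phase therefore exceeds its total capacity by at most $4\kappa^2\gamma2^\ell=2^\ell/4$. Summing over phases, the items in cells $1,\dots,v$ have total size at most $E_v+u_v/2$. By (4), listing the items in cell order gives a nearly on-time plan. ∎

**Proof of Lemma 4.** If no objective is maximized, return the empty plan. Otherwise put
$$b=\lceil2q^2/\delta\rceil,\qquad G=\lceil(4bq^2+8q)/\delta\rceil .$$
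Fillings with fewer than $G$ items can be enumerated, and each of them is a nearly on-time plan. So assume that the filling has at least $G$ items.

For each maximized objective $r$, guess the $G$ most valuable items of the filling, with their modes and cells. Fix all the corresponding variables at 1. Remove every unguessed item whose value in some maximized objective $r$ exceeds the least value among the $G$ items guessed for $r$. A correct guess leaves the filling feasible.

Add the $q$ target constraints to (8)–(10), and run the procedure of Lemma 3 until it makes no progress. By (11), we then have $n_1+n_2\le n_1+3n_2/4+q$, so $n_2\le4q$. Let $V_r\ge T_r$ be the current total value of a maximized objective $r$. Every unguessed item that remains has value at most $V_r/G$. Set the $n_2$ fractional variables of shared cells to zero, which loses at most $4qV_r/G$.

The remaining fractional variables form a fractional matching between unused items and unused single cells. The bipartite matching polytope is integral. By Carathéodory's theorem, we can therefore write the $q$ objective values of this fractional matching as a convex combination of those of at most $q+1$ matchings, in polynomial time. We merge these matchings two at a time, giving the result the sum of the two weights.

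To merge two matchings with relative weights $\psi$ and $1-\psi$, keep their common edges. Their symmetric difference consists of alternating paths and cycles. Number the edges consecutively along each of these, and delete one residue class modulo $b$. By averaging, some residue class carries at most a fraction $q/b$ of the mixture's value in every maximized objective. We delete that class. The remaining pieces are vertex-disjoint and have fewer than $2b$ edges each.

Give each piece its own mixing weight in $[0,1]$, initially $\psi$. Move to a vertex of the polytope of weights that preserve all $q$ objective values. At most $q$ weights are then fractional, and we delete their pieces. Each other piece takes its edges from one of the two matchings, so the result is a matching.

No objective increases in these steps. Each merge reduces a maximized objective $r$ by at most $(q/b+2bq/G)V_r$. After at most $q$ merges, the total loss is at most
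$$\left(\frac{q^2}{b}+\frac{2bq^2+4q}{G}\right)V_r\le\delta V_r .$$
The last paragraph of the proof of Lemma 3 applies unchanged, so the plan is nearly on time. There are polynomially many guesses, and we return any outcome that meets the required bounds. ∎

**Proof of Theorem 1.** By Lemma 1, some on-time plan has demand $\mathrm{OPT}(B)$. Delete its class of least demand in Lemma 2. This leaves a filling of demand at least $(1-1/k)\mathrm{OPT}(B)$. For that template, Lemma 3 finds a nearly on-time plan with at least this demand. Lemma 1 converts it into the required schedule. The running time follows from Lemmas 2 and 3 and from (2). ∎

**Proof of Theorem 2.** Put $\eta=1/\lceil7/\epsilon_1\rceil$, $\delta=\epsilon_2/3$ and $k=\lceil q/\delta\rceil$. First suppose that $t_a>0$.

*Starting times.* Each $g_j$ is nondecreasing and satisfies $g_j(\alpha t)\le\alpha g_j(t)$ for $\alpha\ge1$. Compositions inherit both properties. Hence $f(x,\alpha t)\le\alpha f(x,t)$. We try $t_b$ and all points $t_a(1+\eta)^i\le t_b$. Rounding $t$ up to such a point $t_0$ multiplies the duration by at most $1+\eta$.

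*Budgets.* A positive duration from $t_0$ is at least the least positive $c_j(t_0)$. By Assumption 2, it is at most $t_0\prod_j(g_j(t_0)/t_0)$. We cover this range by budgets $B$ in geometric progression with ratio $1+\eta$. The number of budgets and each $\ln R$ are polynomial in $|I|$ and $1/\epsilon_1$. A schedule has duration zero exactly when all its items have $c_j(t_0)=0$. We handle this case by one more run, restricted to those items, with $B=1$.

*Targets.* Each stationary objective is zero or lies between its least positive item value and the sum of its item values. We use the target zero and a geometric grid of ratio $1+\delta$ covering this range.

Apply Lemma 4 to every combination of starting time, budget, targets and template, using $\eta$ in place of $\epsilon_1$. Output all the reversed plans.

Given $(x,t)$, round its starting time up, and then round its duration up to a budget. Apply Lemmas 1 and 2. The shares of the classes in the nonzero maximized objectives add up to at most $q$. So some class has share at most $q/k\le\delta$ in each of them, and we delete it. Round the values of the resulting filling to targets, downwards for maximized objectives and upwards for minimized ones. The corresponding output changes

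- the duration by a factor of at most $(1+\eta)^3\le1+\epsilon_1$,
- each maximized objective by a factor of at least $(1-\delta)^2/(1+\delta)\ge1-\epsilon_2$,
- each minimized objective by a factor of at most $1+\delta$.

Now suppose that $t_a=t_b=0$. Call item $j$ free if $c_j(0)=0$. By FIFO, moving free items to the front does not increase the duration. We may therefore replace their processing times by the zero function and put them first in every output. Guess the first item $j$ that is not free, and apply the case above to the other items with starting time $c_j(0)$. Adding $j$ back preserves all the ratios. One more run, restricted to the free items, covers the schedules with no such $j$. ∎

**A construction for Theorems 3 and 4.** Take a formula with $\nu$ clauses, each with three literal occurrences. Form $N=6\nu$ slots, numbered $0,\dots,N-1$. A variable with $d$ occurrences gets two runs of $d$ consecutive slots, one for each of its two literals. These runs partition the slots. Each occurrence of a literal owns a separate slot in the run of that literal.

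Each item $j$ has a demand $d_j$ and a set $A_j$ of slots.

- A variable with $d$ occurrences gives an item of demand $d$. Its set consists of the first slots of its two runs.
- A clause gives an item of demand 1. Its set consists of the slots owned by its three occurrences.
- There are $2\nu$ filler items of demand 1. Their sets contain all slots.

The total demand is $N$, so $n\le N$.

Let $h$ be a positive integer. A *clock* consists of times $1=\tau_0<\dots<\tau_{N+1}$, a strictly increasing function $\Phi$ with $\Phi(\tau_i)=i$, and nondecreasing maps $g_{ji}$ on $[\tau_i,\infty)$ for $i\in A_j$. We require that $g_{ji}(\tau_i)=\tau_{i+d_j}$ and
$$\Phi(g_{ji}(t))-\Phi(t)\ge\begin{cases}d_j&\text{for }t\ge\tau_i,\\(1+1/h)\,d_j&\text{for }t\ge\tau_{i+1}.\end{cases}\tag{12}$$
A clock defines a FIFO instance by
$$g_j(t)=\min_{i\in A_j}g_{ji}\big(\max(t,\tau_i)\big),\qquad t_0=1,\qquad B=\tau_N-1 .$$

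**Lemma 5.** *If the formula is satisfiable, then $\mathrm{OPT}(B)=N$. If a schedule has demand $W$ and completion time $C$, then some assignment violates at most $(N-W)+h(\Phi(C)-W)$ clauses.*

**Proof of Lemma 5.** Given a satisfying assignment, place each variable item on the run of its false literal. Place each clause item on the slot of one of its true occurrences, and place the fillers on the other $2\nu$ slots. Process the items in slot order. By induction, an item placed at slot $i$ starts by $\tau_i$ and finishes by $\tau_{i+d_j}$. All items thus finish by $\tau_N$.

Now take any schedule. For an item $j$ started at $t$, fix a minimizing $i\in A_j$ and put $t'=\max(t,\tau_i)$. The intervals $(\Phi(t'),\Phi(g_{ji}(t'))]$ are disjoint and lie in $(0,\Phi(C)]$. Call the item *punctual* if $t'<\tau_{i+1}$. Let $W'$ be the demand of the scheduled items that are not punctual. By (12), we have $W+W'/h\le\Phi(C)$.

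The interval of a punctual item contains the integers $i+1,\dots,i+d_j$. We say that the item occupies slots $i,\dots,i+d_j-1$. No slot is then occupied twice. For each punctual variable item, make false the literal whose run it occupies. Set the other variables arbitrarily.

Consider a violated clause whose item is punctual. That item occupies a slot in the run of a false literal, so the corresponding variable item is absent or not punctual. A variable item of demand $d$ accounts for at most $d$ such clauses. The number of violated clauses is therefore at most the total demand of the items that are absent or not punctual. This total is $N-W+W'$. ∎

**Proof of Theorem 3.** Put $\lambda_N=2h$, and $\lambda_i=\lceil(1+1/h)\lambda_{i+1}\rceil$ for $0\le i<N$. Let $X_i=\lambda_0+\dots+\lambda_{i-1}$. From $\lambda_i+h\le(1+1/h)(\lambda_{i+1}+h)$ we obtain
$$X_N\le6h^2e^{N/h}.\tag{13}$$
Let $\Psi$ be the piecewise linear function with $\Psi(X_i)=i$ and with slope $1/(2h)$ beyond $X_N$. It is convex, because the $\lambda_i$ decrease.

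For $i\in A_j$, put $s=X_{i+d_j}-X_i$. By convexity, $\Psi(z+s)-\Psi(z)$ is nondecreasing in $z$. At $z=X_i$ it equals $d_j$. Moreover, $s\ge(1+1/h)(X_{i+1+d_j}-X_{i+1})$. So at $z=X_{i+1}$ it is at least $(1+1/h)d_j$, again by convexity. Hence both of the following are clocks, for any integer $\beta\ge2$.

| Clock | $\tau_i$ | $\Phi(t)$ | $g_{ji}(t)$ |
|---|---|---|---|
| Additive | $1+X_i$ | $\Psi(t-1)$ | $t+s$ |
| Multiplicative | $\beta^{X_i}$ | $\Psi(\log_\beta t)$ | $\beta^st$ |

In both cases, $g_j$ is piecewise linear and $g_j(t)/t$ is nonincreasing. Thus Assumption 2 holds.

Suppose that a schedule has duration at most $B$ under the additive clock, or at most $\beta B$ under the multiplicative clock. Then $\Phi(C)\le N+1/(2h)$. By Lemma 5 and integrality, some assignment violates at most
$$(h+1)(N-W)\le2h(N-W)\tag{14}$$
clauses. Each reduction below runs the supposed algorithm and checks whether its output meets the duration bound and has demand at least $(1-\epsilon)N$. For a satisfiable formula it must.

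(a) Use the multiplicative clock with $h=N$ and $\beta=2^{n^\xi}$. By (13), the instance has polynomial size. By (14), a schedule of demand $N$ and duration at most $\beta B$ exists only if the formula is satisfiable. This proves the first claim. Demands are integers, so the precision $\epsilon=1/(2N)$ also forces $W=N$. This excludes a fully polynomial scheme.

(b) Use the additive clock with $h=1$. By (13), all numbers have $O(N)$ bits. If $W\ge(1-\epsilon)N$, then (14) is at most $12\epsilon\nu$. For $\epsilon<\omega/12$, this decides the $\omega$-gap problem.

(c) Let $\epsilon\le\omega/13$. Use the multiplicative clock with $\beta=2$ and $h=\lfloor\omega/(13\epsilon)\rfloor\ge\omega/(26\epsilon)$. If $W\ge(1-\epsilon)N$, then (14) is at most $12h\epsilon\nu<\omega\nu$. So a $(2,\epsilon)$-algorithm decides the $\omega$-gap problem.

By (13), the instance has size at most $(Nh)^{O(1)}e^{N/h}$. Constructing it and checking the output take time polynomial in this bound. For fixed $\epsilon$, an algorithm with running time $O(|I|^{\xi/\epsilon})$ therefore decides the gap problem in time $2^{O((\xi+\epsilon)\nu/\omega)}$ times a polynomial in $\nu$. The constant in the exponent is absolute. This contradicts Gap-ETH when $\xi$ and $\epsilon$ are small enough. ∎

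**Proof of Theorem 4.** Use formulas in which each variable occurs at most five times, so that $d_j\le5$. Choose a rational $\zeta$ with $0<\zeta\le(\theta-1)/2$. Put $\tau_i=2^i$, $\Phi=\log_2$, and $g_{ji}(t)=t+p_{ji}(t)$, where
$$p_{ji}(t)=(2^{d_j}-1)\min\{\,t+2\zeta(t-\tau_i),\ (1+\zeta)t\,\}.$$
For $t\ge\tau_i$, we have $g_{ji}(t)\ge2^{d_j}t$, with equality at $\tau_i$. For $t\ge\tau_{i+1}$, the second term attains the minimum, and $g_{ji}(t)\ge2^{d_j}(1+\zeta/2)t$. This is therefore a clock, with the constant
$$h=\lceil5/\log_2(1+\zeta/2)\rceil .$$

On each linear piece, $t\,p_{ji}'(t)/p_{ji}(t)\le1+2\zeta\le\theta$. Before $\tau_i$, the processing time $g_{ji}(\tau_i)-t$ decreases. Hence $(g_{ji}(\max(t,\tau_i))-t)/t^\theta$ is continuous and nonincreasing on $t>0$. Taking the minimum over $i$ preserves this, so (1) holds. The instance is piecewise linear and has polynomial size.

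For a satisfiable formula, a $(2^{\epsilon n},\epsilon)$-algorithm returns a schedule with $W\ge(1-\epsilon)N$ and $\Phi(C)\le(1+\epsilon)N$. By Lemma 5, any such schedule gives an assignment that violates at most $6(2h+1)\epsilon\nu$ clauses. For $\epsilon<\omega/(12h+6)$, the algorithm thus decides the $\omega$-gap problem. ∎
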